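\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bA}{\mathbf A}
\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathrm F}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tx}{\tilde x}
\newcommand{\ty}{\tilde y}
\newcommand{\Xbar}{\overline{\cX}}
\newcommand{\Xor}{\cX_{\rm or}}
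\DeclareMathOperator*{\argmin}{argmin}

\title{Early-stopped randomized regularized extended Kaczmarz algorithms attain the oracle risk for strong sparse signals under restricted isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized regularized extended Kaczmarz algorithm of Du and Sun converges to a least squares solution, so it eventually fits the noise. In this work, we stop it early and average the second half of its iterates. For white Gaussian noise of variance $\sigma^2$ and under a stepsize restriction, we bound the prediction risk by the residual of a {\it noiseless} iteration, a local Gaussian complexity, and an explicit remainder. This holds for every sensing tensor and every strongly convex objective. For a tensor with $s$ nonzero entries out of $p$, a restricted isometry, and a large enough shrinkage parameter, the risk is $O(\sigma^2sL)$, where $L=\log(ep/s)$. It drops to $O(\sigma^2s)$, the order attained by least squares on the true support, when the nonzero entries exceed a constant multiple of $\sigma\sqrt L\log L$. For large $p/s$, we prove that the lasso, the elastic net, and every other least squares estimator with a fixed convex penalty lose a factor of order $L$ on some of these signals.
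\end{abstract}

\section{Introduction}
Du and Sun \cite{du2021} proposed the randomized regularized extended Kaczmarz (RREK) algorithm for the tensor recovery model
\begin{equation}\label{mp}
\widehat\cX=\argmin_{\cX\in\R^{N_2\times K\times N_3}}f(\cX),\quad\mbox{s.t.}\quad \cA^\top*\cA*\cX=\cA^\top*\cB,
\end{equation}
where $f$ is strongly convex, $\cA\in\R^{N_1\times N_2\times N_3}$, and $*$ is the t-product \cite{kilmer2011}. They proved linear convergence for strongly admissible $f$, and they closed by raising the comparison of this approach, as a variable selection procedure, with the lasso \cite{tibshirani1996} and the elastic net \cite{zou2005}. In this paper, we make such a comparison in the statistical model
\begin{equation}\label{model}
\cB=\cA*\cX_\star+\cE,\qquad \cE_{ijk}\ \mbox{independent } N(0,\sigma^2).
\end{equation}
The {\it risk} of an estimator $\cX$ is $\E\|\cA*(\cX-\cX_\star)\|_\F^2$. The risk of $\widehat\cX$ is $\sigma^2$ times the dimension of the range of $\cA$, whatever $f$ is. Any gain in risk from regularization must therefore come from stopping early. If $\cX_\star$ has $s$ nonzero entries out of $p$, the natural benchmark is the {\it oracle estimator}, least squares on the true support, whose risk is $\sigma^2s$.

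Randomized Kaczmarz algorithms \cite{strohmer2009,zouzias2013} and their regularized versions \cite{schopfer2019,chen2021,du2021,schopfer2022} have mostly been studied as solvers. The early stopping results for convex regularizers in \cite{molinari2021,jin2026} depend on the norm of the noise, which in (\ref{model}) grows with the number of measurements. Statistical bounds for early-stopped mirror descent, comparable to those for explicit regularization, are given in \cite{vaskevicius2020,wegel2025,paik2026}. The closest work is that of Osher, Ruan, Xiong, Yao, and Yin \cite{osher2016}; see also \cite{huang2018}. They showed that Bregman dynamics can remove the bias of the lasso and reach the oracle estimator. Their proof keeps the path inside the true support by means of an irrepresentable condition, uniform over signs, for which a Gaussian matrix needs at least order $s^2$ rows. The dimension-free rates for reparametrized gradient descent in \cite{vaskevicius2019} similarly need a restricted isometry constant of order at most $s^{-1/2}$. With a restricted isometry constant of order one, the oracle rate is attained by a nonconvex hard thresholding algorithm \cite{ndaoud2020}. We know of no such result for Kaczmarz or Bregman iterations, whose paths can then leave the true support.

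We prove three results. The first two concern the average of the second half of the RREK iterates, with constant stepsizes satisfying (\ref{step}).
\begin{enumerate}
\item For every $\cA$ and every strongly convex $f$, the effect of the noise is bounded by a local complexity along the noiseless path (Theorem \ref{main}). The bias in the resulting risk bound is that of the noiseless iteration, which can be exponentially small.
\item Let $f=\frac12\|\cdot\|_\F^2+\lambda\|\cdot\|_1$ with $\lambda$ large enough, let $\cA$ be a restricted isometry of order $2000s$ with constant $\delta\le1/10$, and put $L=\log(ep/s)$. Then the risk is $O(\sigma^2sL)$. It is $O(\sigma^2s)$ if the nonzero entries exceed a constant multiple of $\sigma\sqrt L\log L$. It is $(1+o(1))\sigma^2s$ if, moreover, $p/s\to\infty$ and $\delta$ times a logarithm of the signal-to-noise ratio tends to zero (Theorem \ref{oracle} and Corollary \ref{rates}).
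\item For the same $\cA$ and large $p/s$, every convex penalized least squares estimator has risk at least of order $\sigma^2sL$ on some of these strong signals. This remains true if the penalty is chosen, with knowledge of $\cX_\star$, from a list of up to $(p/s)^{s/200}$ candidates (Theorem \ref{lower}).
\end{enumerate}

The paper is arranged as follows. Section 2 collects notation and tools and recalls the RREK algorithm. Section 3 describes the early-stopped algorithm and proves the general bound. Section 4 treats tensor least squares and sparse tensor recovery. Section 5 contains the comparison with penalized estimators, and section 6 lists what remains open.

\section{Preliminaries}

\subsection{Basic notation}
Tensors are written in calligraphic letters and matrices in boldface. We write $\|\cdot\|$ or $\|\cdot\|_\F$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms, and $\sigma_{\min}$ for the smallest nonzero singular value. For an index set $F$, the vector $v_F$ agrees with $v$ on $F$ and vanishes elsewhere. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. No attempt is made to optimize constants.

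\subsection{Tensor basics}
We use the conventions of \cite{kilmer2011,du2021}. The operator ${\rm unfold}$ stacks the frontal slices of a tensor, and $\bA:={\rm bcirc}(\cA)$ is the block circulant matrix with first block column ${\rm unfold}(\cA)$. The t-product is defined by ${\rm unfold}(\cA*\cX)=\bA\,{\rm unfold}(\cX)$. The tensors $\cA^\top$ and $\cA^\dag$ have block circulant matrices $\bA^\top$ and $\bA^\dag$, and $\|\cA\|_2:=\|\bA\|_2$. We assume that no horizontal slice $\cA_{i,:,:}$ and no lateral slice $\cA_{:,j,:}$ is zero.

In proofs we identify $\cX,\cB,\cZ$ with their unfoldings $x,b,z$. We put $p:=N_2KN_3$ and $V:=\{\bA x\}$, so $\dim V\le p$. The orthogonal projector onto $V$ is $\bP=\bA\bA^\dag$.

\begin{definition}[restricted isometry]
Let $K=1$. The tensor $\cA$ is a restricted isometry of order $q$ with constant $\delta$ if
$$(1-\delta)\|\cX\|_\F^2\le\|\cA*\cX\|_\F^2\le(1+\delta)\|\cX\|_\F^2$$
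for all $\cX$ with at most $q$ nonzero entries.
\end{definition}

The following consequence is standard; see \cite{foucart2013}.

\begin{lemma}\label{nsp}
Let $\cA$ be a restricted isometry of order $2000s$ with $\delta\le1/10$. If $|F|\le800s$, then for all $h$,
$$\|h_F\|\le\frac32\|\bA h\|+\frac{\|h_{F^c}\|_1}{3\sqrt s},\qquad \|h\|\le2\|\bA h\|+\frac{2\|h_{F^c}\|_1}{\sqrt s}.$$
\end{lemma}
\begin{proof}
Split $F^c$ into consecutive groups $F_1,F_2,\ldots$ of size $s$ (the last may be smaller) in decreasing order of $|h_j|$. Then $\sum_{i\ge2}\|h_{F_i}\|\le\|h_{F^c}\|_1/\sqrt s$. With $g=h_{F\cup F_1}$,
$$(1-\delta)\|g\|^2\le\la\bA g,\bA h\ra-\sum_{i\ge2}\la\bA g,\bA h_{F_i}\ra\le\|g\|\Big(\sqrt{1+\delta}\,\|\bA h\|+\frac{\delta\|h_{F^c}\|_1}{\sqrt s}\Big).$$
Both claims follow.
\end{proof}

\subsection{Convex optimization basics}
Throughout, $f$ is finite, nonnegative, and $1$-strongly convex. Any finite strongly convex function has this form after scaling and adding a constant. The conjugate $f^*$ has a $1$-Lipschitz gradient, and $w\in\partial f(x)$ if and only if $x=\nabla f^*(w)$. For such a pair, the Bregman distance is
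$$D_{f,w}(x,x'):=f(x')-f(x)-\la w,x'-x\ra\ge\tfrac12\|x'-x\|^2.$$

\begin{definition}[noiseless path]
The noiseless path of $x^\circ$ with stepsize $\eta$ is given by $\ty^0=0$ and
$$\tx^k=\nabla f^*(\bA^\top\ty^k),\qquad r^k=\bA(x^\circ-\tx^k),\qquad\ty^{k+1}=\ty^k+\eta r^k.$$
We write $D_k(x):=D_{f,\bA^\top\ty^k}(\tx^k,x)$.
\end{definition}

This is the linearized Bregman iteration with exact data. It is gradient descent on the convex function $H(y)=f^*(\bA^\top y)-\la\bA x^\circ,y\ra+f(x^\circ)\ge0$, and $H(\ty^k)=D_k(x^\circ)$; see \cite{lai2013}. Let $\eta\|\bA\|_2^2\le1$. By the standard properties of gradient descent \cite[Chapter 10]{beck2017}, $\|r^k\|$ is nonincreasing and
\begin{equation}\label{descent}
D_{k+1}(x^\circ)\le D_k(x^\circ)-\frac\eta2\|r^k\|^2,\qquad\mbox{so}\qquad\eta\sum_{k\ge0}\|r^k\|^2\le2f(x^\circ).
\end{equation}
If $\bA^\top v\in\partial f(x^\circ)$, then $H(v)=0$, and for even $k>0$,
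\begin{equation}\label{gd}
\|\ty^k-v\|\le\|v\|,\qquad D_k(x^\circ)\le\frac{\|v\|^2}{2\eta k},\qquad\|r^k\|\le\frac{2\|v\|}{\eta k}.
\end{equation}
The first two bounds hold for all $k>0$. The third follows from the second by summing (\ref{descent}) from $k/2$ to $k-1$.

\subsection{Probability basics}
We use four known facts.
\begin{itemize}
\item[(P1)] If $g\sim N(0,\sigma^2\bI)$ and $\phi$ is $1$-Lipschitz, then $\E e^{u(\phi(g)-\E\phi(g))}\le e^{u^2\sigma^2/2}$ for all real $u$ \cite{boucheron2013}.
\item[(P2)] Let $\mathbf Z_j$ be independent centered $d\times d$ matrices with $\|\mathbf Z_j\|_2\le R$. If $\sum\E\mathbf Z_j\mathbf Z_j^\top$ and $\sum\E\mathbf Z_j^\top\mathbf Z_j$ have norm at most $v$, then $\mathbb P(\|\sum\mathbf Z_j\|_2\ge u)\le2d\exp(-u^2/(2v+2Ru/3))$ \cite{tropp2012}.
\item[(P3)] A random vector whose law has relative entropy ${\rm KL}$ with respect to $N(0,\sigma^2\bI)$ can be coupled to an $N(0,\sigma^2\bI)$ vector with mean squared distance at most $2\sigma^2{\rm KL}$ \cite{talagrand1996}.
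\item[(P4)] Independent uniform $s$-subsets $F,F'$ of a set of size $p$ satisfy $\E e^{u|F\cap F'|}\le(1+se^u/p)^s$ \cite{hoeffding1963}.
\end{itemize}

\subsection{The RREK algorithm}
Step $k$ of the RREK algorithm \cite{du2021} draws $j_k=j$ with probability $\|\cA_{:,j,:}\|_\F^2/\|\cA\|_\F^2$ and $i_k=i$ with probability $\pi_i:=\|\cA_{i,:,:}\|_\F^2/\|\cA\|_\F^2$. All draws are independent of each other and of $\cB$. It then sets
\begin{align}
\cZ^{(k)}&=\cZ^{(k-1)}-\alpha_{\rm c}\,\cA_{:,j_k,:}*\frac{(\cA_{:,j_k,:})^\top*\cZ^{(k-1)}}{\|\cA_{:,j_k,:}\|_\F^2},\label{zstep}\\
\cY^{(k)}&=\cY^{(k-1)}-\alpha_{\rm r}(\cA_{i_k,:,:})^\top*\frac{\cA_{i_k,:,:}*\cX^{(k-1)}-\cB_{i_k,:,:}+\cZ^{(k)}_{i_k,:,:}}{\|\cA_{i_k,:,:}\|_\F^2},\label{ystep}
\end{align}
and $\cX^{(k)}=\nabla f^*(\cY^{(k)})$. As in \cite{du2021}, let
$$\lambda_{\rm r}=\max_i\frac{\|\cA_{i,:,:}\|_2^2}{\|\cA_{i,:,:}\|_\F^2},\quad\lambda_{\rm c}=\max_j\frac{\|\cA_{:,j,:}\|_2^2}{\|\cA_{:,j,:}\|_\F^2},\quad\rho_{\rm c}=1-\frac{(2\alpha_{\rm c}-\alpha_{\rm c}^2\lambda_{\rm c})\sigma_{\min}^2(\bA)}{\|\cA\|_\F^2}.$$
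Let $0<\alpha_{\rm c}<2/\lambda_{\rm c}$ and $\cZ^{(0)}=\cB$. Then $z^k=\bQ_kb$, where $\bQ_k$ is a product of $k$ independent, identically distributed symmetric contractions that fix $V^\perp$ pointwise. In particular, $\bQ_k^\top$ has the same law as $\bQ_k$. By \cite[Theorem 3.1]{du2021},
\begin{equation}\label{Q}
\E\|\bQ_kv\|^2=\E\|\bQ_k^\top v\|^2\le\rho_{\rm c}^k\|v\|^2\qquad\mbox{for all }v\in V.
\end{equation}

\section{The early-stopped RREK algorithm}

We leave the RREK iteration unchanged, fix the number of steps in advance, and return a tail average (see Algorithm 1).

\begin{center}
\begin{tabular*}{150mm}{l}
\toprule {\bf Algorithm 1:} The early-stopped RREK algorithm\\
\hline\noalign{\smallskip}
\quad{\bf Input}: $\cA$, $\cB$, stepsizes $\alpha_{\rm r}$ and $\alpha_{\rm c}$, and a power of two $M$.\\ \noalign{\smallskip}
\quad{\bf Initialize}: $\cZ^{(0)}=\cB$, $\cY^{(0)}=0$, and $\cX^{(0)}=\nabla f^*(0)$.\\ \noalign{\smallskip}
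\quad{\bf for} $k=1,2,\ldots,M$ {\bf do}\\ \noalign{\smallskip}
\quad\qquad Draw $j_k$ and compute $\cZ^{(k)}$ by (\ref{zstep})\\ \noalign{\smallskip}
\quad\qquad Draw $i_k$ and compute $\cY^{(k)}$ by (\ref{ystep})\\ \noalign{\smallskip}
\quad\qquad Set $\cX^{(k)}=\nabla f^*(\cY^{(k)})$\\ \noalign{\smallskip}
\quad{\bf end}\\ \noalign{\smallskip}
\quad{\bf Output}: $\Xbar=\frac2M\sum_{k=M/2}^{M-1}\cX^{(k)}$\\
\bottomrule
\end{tabular*}
\end{center}

The estimates depend on the numbers
$$\eta:=\frac{\alpha_{\rm r}}{\|\cA\|_\F^2},\qquad\chi:=\max_i\frac{\|\cA_{i,:,:}*\cA^\dag\|_2^2}{\pi_i},$$
and we assume that the stepsizes satisfy
\begin{equation}\label{step}
0<\alpha_{\rm c}<2/\lambda_{\rm c},\qquad0<2\eta\chi\|\cA\|_2^2\le1.
\end{equation}
Since $\chi\le\lambda_{\rm r}\|\cA\|_\F^2/\sigma_{\min}^2(\bA)$, the choice $\alpha_{\rm r}=\sigma_{\min}^2(\bA)/(2\lambda_{\rm r}\|\bA\|_2^2)$ is always allowed.

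Let $\mathbf E_i$ be the coordinate projector onto the $i$th horizontal slice, and regard $\bS_k:=\bP\mathbf E_{i_k}\bP/\pi_{i_k}$ as an operator on $V$. Then $\E\bS_k=\bI$ and $0\preceq\bS_k\preceq\chi\bI$. Hence $\chi\ge1$, and
\begin{equation}\label{S}
\E\|\bS_kv\|^2\le\chi\|v\|^2,\qquad\E\|(\bS_k-\bI)v\|^2\le\chi\|v\|^2\qquad(v\in V).
\end{equation}
Since $b-z^k=(\bI-\bQ_k)\bP b\in V$, the unfolding of $\cY^{(k)}$ equals $\bA^\top y^k$, where
\begin{equation}\label{dual}
y^0=0,\qquad y^k=y^{k-1}+\eta\bS_k\big((\bI-\bQ_k)\bP b-\bA x^{k-1}\big).
\end{equation}

We divide the iterations into dyadic blocks. Let $k_0$ be the smallest power of two with
$$k_0\ge100\max\{\chi,(1-\rho_{\rm c})^{-1}\}\log(2p),$$
and suppose that $M=2^Jk_0$ with $J\ge1$. Put
$$k_l=2^lk_0,\qquad t_l=\eta k_l,\qquad\tau=t_0,\qquad T=t_J=\eta M.$$
The blocks are $I_0=\{0,\ldots,k_0-1\}$ and $I_l=\{k_{l-1},\ldots,k_l-1\}$ for $1\le l\le J$. The first lemma controls the effect of sampling on the noise.

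\begin{lemma}\label{sampling}
The operator $\bR_l:=k_l^{-1}\sum_{j=1}^{k_l}(\bS_j-\bI)(\bI-\bQ_j)$ on $V$ satisfies
$$\E\big[\|\bR_l\|_2^2\,\mathbf 1_{\|\bR_l\|_2>1}\big]\le Cp^{-2},\qquad\E\|\bR_l^\top v\|^2\le2^{-l}\|v\|^2\quad(v\in V).$$
\end{lemma}
\begin{proof}
Condition on all the indices $j_k$. The summands are then independent and centered, with norm at most $2\chi$. By (\ref{S}), (P2) applies with $v=4\chi k_l$. For $u\ge1$ it gives
$$\mathbb P(\|\bR_l\|_2\ge u)\le2p\,e^{-k_lu/(10\chi)}\le(2p)^{-9u}.$$
Integration gives the first bound. By orthogonality of the summands, $\E\|\bR_l^\top v\|^2\le4\chi\|v\|^2/k_l$, which gives the second.
\end{proof}

Given the noiseless path of $x^\circ$, we measure the size of $v\in V$ in block $l$ by
\begin{equation}\label{Psi}
\Psi_l(v):=\sup_{(h_k)_{k\in I_l}}\Big\{\la v,\bA h\ra-\frac12\|\bA h\|^2-\frac1{t_lk_l}\sum_{k\in I_l}D_k(\tx^k+h_k)\Big\},\qquad h=\frac1{k_l}\sum_{k\in I_l}h_k.
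\end{equation}
The function $\Psi_l$ is convex, and $0\le\Psi_l(v)\le\frac12\|v\|^2$. It is a variant of the offset complexity of \cite{liang2015}, which was applied to mirror descent in \cite{vaskevicius2020}. Here it is centered along the noiseless path. We give the main stability result in the following theorem.

\begin{theorem}\label{main}
Let $f$ be nonnegative and $1$-strongly convex, let (\ref{step}) hold, and let $M=2^Jk_0$ with $J\ge1$. Suppose that $\bP b=\bA x^\circ+\xi$, where $x^\circ$ is fixed and $\xi\in V$ is square integrable. Let $\bar x$ be the output of Algorithm 1, and let $\tx$ be the average over $I_J$ of the noiseless path of $x^\circ$. Then
$$\E\|\bA(\bar x-\tx)\|^2+\frac2{MT}\sum_{k\in I_J}\E D_k(x^k)\le C\Big(\sum_{l=0}^J3^{l-J}\Gamma_l+\frac{\tau f(x^\circ)+\tau^2\|\bA x^\circ\|^2}{T^2}\Big),$$
where
$$\Gamma_l=\E\Psi_l(400\bR_l\xi)+\frac1{k_l}\sum_{i=1}^{k_l}\E\Psi_l\big(400(\bI-\bQ_i)\xi\big).$$
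\end{theorem}

\begin{proof}
The difference $y^k-\ty^k$ contains all the accumulated noise, so its norm is too large to be useful. We subtract that noise and estimate what is left. Introduce
$$n_k=(\bI-\bQ_k)\xi,\qquad e_k=\bQ_{k+1}\bA x^\circ,\qquad d_k=\bA(x^k-\tx^k),$$
$$w^k=\eta\sum_{j=1}^k\bS_jn_j,\qquad u^k=w^k-(y^k-\ty^k),\qquad\beta_k=\la d_k,y^k-\ty^k\ra.$$
The number $\beta_k$ is the sum of the two Bregman distances between $x^k$ and $\tx^k$. Hence, by (\ref{step}),
\begin{equation}\label{beta}
\beta_k\ge D_k(x^k),\qquad\beta_k\ge\|x^k-\tx^k\|^2\ge2\eta\chi\|d_k\|^2.
\end{equation}
By (\ref{dual}), we have $u^0=0$ and
\begin{equation}\label{u}
u^{k+1}-u^k=\eta\bS_{k+1}(d_k+e_k)-\eta(\bS_{k+1}-\bI)r^k.
\end{equation}
We use the filtration generated by $\xi$, all the indices $j_1,j_2,\ldots$, and $i_1,\ldots,i_k$. All second moments are finite, since the iterates are Lipschitz functions of $\xi$. Put
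$$\zeta_1=\eta\sum_{k<M}(\E\|e_k\|^2)^{1/2},\qquad\zeta_2^2=4\eta^2\chi\sum_{k<M}(\E\|e_k\|^2+\|r^k\|^2),\qquad\zeta^2=\zeta_1^2+\zeta_2^2.$$
By (\ref{descent}), (\ref{Q}), and the choice of $k_0$,
\begin{equation}\label{zeta}
\zeta^2\le8\tau f(x^\circ)+8\tau^2\|\bA x^\circ\|^2.
\end{equation}
The quantity that we shall bound is
$$\Theta:=\max\Big\{\max_{k\le M}\E\|u^k\|^2,\ \eta\sum_{k<M}\E\beta_k\Big\}.$$

Expanding the square in (\ref{u}) and using (\ref{S}) gives
$$\E\|u^{k+1}\|^2\le\E\|u^k\|^2+2\eta\E\la d_k+e_k,u^k\ra+\eta^2\chi\,\E\big[2\|d_k\|^2+4\|e_k\|^2+4\|r^k\|^2\big].$$
We have $\la d_k,u^k\ra=\la d_k,w^k\ra-\beta_k$. Using (\ref{beta}) and summing, we obtain for all $k\le M$
\begin{equation}\label{energy}
\E\|u^k\|^2+\eta\sum_{j<k}\E\beta_j\le2\eta\sum_{j<k}\E\la d_j,w^j\ra+2\zeta_1\sqrt\Theta+\zeta_2^2.
\end{equation}

For an interval $I=\{k',\ldots,k''-1\}\subseteq\{0,\ldots,M-1\}$, let $U(I)=\eta\sum_{j\in I}d_j$. By (\ref{u}),
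$$U(I)=u^{k''}-u^{k'}-\eta\sum_{j\in I}(\bS_{j+1}-\bI)(d_j+e_j-r^j)-\eta\sum_{j\in I}e_j.$$
The first sum consists of martingale differences. With its factor $\eta$, it has second moment at most $\Theta+\zeta_2^2$, by (\ref{S}) and (\ref{beta}). Therefore
\begin{equation}\label{U}
\E\|U(I)\|^2\le(3\sqrt\Theta+\zeta_1+\zeta_2)^2\le11(\Theta+\zeta^2)=:\Lambda.
\end{equation}

Now we estimate the noise term in (\ref{energy}) one block at a time. Let $I\subseteq I_l$ be an interval and $0<\omega\le1$. In (\ref{Psi}) take $h_j=\omega(x^j-\tx^j)$ for $j\in I$ and $h_j=0$ otherwise. Then $\bA h=\omega U(I)/t_l$, and $D_j(\tx^j+h_j)\le\omega\beta_j$ by convexity. So, for every $v\in V$,
\begin{equation}\label{fenchel}
400\,t_l\la v,U(I)\ra\le\frac{t_l^2}\omega\Psi_l(400v)+\frac\omega2\|U(I)\|^2+\eta\sum_{j\in I_l}\beta_j.
\end{equation}
The sequence $w^j-\eta\sum_{i\le j}n_i$ is a martingale whose value at time $k_l$ is $t_l\bR_l\xi$, and $d_j$ is adapted. Hence
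$$\eta\sum_{j\in I}\E\la d_j,w^j\ra=t_l\E\la\bR_l\xi,U(I)\ra+\frac1{k_l}\sum_{i=1}^{k_l}t_l\E\la n_i,U(I\cap[i,\infty))\ra.$$
Apply (\ref{fenchel}) and (\ref{U}) to each term, with $\omega=\omega_l:=(3/4)^{J-l}$. This gives
$$\eta\sum_{j\in I}\E\la d_j,w^j\ra\le\frac1{400}\Big(3^{l-J}T^2\Gamma_l+\omega_l\Lambda+2\eta\sum_{j\in I_l}\E\beta_j\Big).$$
We take $I=I_l\cap[0,k)$, sum over $l$, and insert the result in (\ref{energy}). Since $\sum_l\omega_l\le4$,
$$\Theta\le\frac1{200}\Big(T^2\sum_l3^{l-J}\Gamma_l+44(\Theta+\zeta^2)+2\Theta\Big)+\frac\Theta4+4\zeta^2.$$
The coefficient of $\Theta$ on the right is less than $1/2$. Thus $\Theta$ and $\Lambda$ are at most $C(T^2\sum_l3^{l-J}\Gamma_l+\zeta^2)$. Finally, $\bA(\bar x-\tx)=2U(I_J)/T$, so the left side in the theorem is at most $(4\Lambda+2\Theta)/T^2$. Together with (\ref{zeta}), this proves the claim.
\end{proof}

\begin{corollary}\label{white}
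In the model (\ref{model}), under the assumptions of Theorem \ref{main} with $x^\circ=x_\star$ and $\xi=\bP\,{\rm unfold}(\cE)$,
$$\E\|\cA*(\Xbar-\cX_\star)\|_\F^2\le2\|r^{M/2}\|^2+C\Big(\sum_{l=0}^J3^{l-J}\E\Psi_l(800\xi)+\frac{\tau f(x_\star)+\tau^2\|\bA x_\star\|^2}{T^2}+\frac{\sigma^2}p\Big).$$
\end{corollary}
\begin{proof}
If $\bR$ is a fixed contraction on $V$, then $\xi$ has the law of $\bR\xi$ plus an independent centered Gaussian vector. By Jensen's inequality, $\E\Psi_l(800\bR\xi)\le\E\Psi_l(800\xi)$. Conditionally on the indices, apply this to $(\bI-\bQ_i)/2$, and to $\bR_l/2$ when $\|\bR_l\|_2\le1$. On the remaining event, Lemma \ref{sampling} and $\E\|\xi\|^2\le\sigma^2p$ give
\begin{equation}\label{badR}
\E\big[\Psi_l(400\bR_l\xi)\mathbf 1_{\|\bR_l\|_2>1}\big]\le C\sigma^2/p.
\end{equation}
It remains to note that $\|\bA(\tx-x_\star)\|\le\|r^{M/2}\|$.
\end{proof}

\begin{remark}
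Neither result assumes strong admissibility or a source condition. The leading term $\|r^{M/2}\|^2$ is the residual of an iteration with exact data, so any fast convergence of that iteration passes to the risk bound.
\end{remark}

\section{Special cases of the early-stopped algorithm}

\subsection{Tensor least squares}
Let $f=\frac12\|\cdot\|_\F^2$. Then $r^k=(\bI-\eta\bA\bA^\top)^k\bA x_\star$. The last term in (\ref{Psi}) is at least $\|h\|^2/(2T)$, so
$$\E\Psi_l(800\xi)\le C\sigma^2K\,{\rm tr}\big(T\bA\bA^\top(\bI+T\bA\bA^\top)^{-1}\big).$$
Up to its remainder, Corollary \ref{white} thus has the familiar form for linear iterative regularization: the bias of the Landweber iteration plus $\sigma^2$ times the effective dimension.

\subsection{Sparse tensor recovery}
In this subsection,
$$f(\cX)=\frac12\|\cX\|_\F^2+\lambda\|\cX\|_1,$$
and $\nabla f^*$ is the soft shrinkage $S_\lambda$. Algorithm 1 then acts on each lateral slice of $\cB$ separately, and the risks add. We therefore take $K=1$, so that $p=N_2N_3$. Let $\Omega$ be the support of $\cX_\star$, let $s=|\Omega|\ge1$, and define the oracle estimator
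$$\Xor=\argmin\{\|\cB-\cA*\cX\|_\F:\ \cX\mbox{ is supported in }\Omega\}.$$
We use the parameters
$$\theta=\frac\lambda{\eta M},\qquad\mu=\|\cX_\star\|_\infty+\theta,\qquad\varepsilon=\frac{(1+\tau)\mu}\lambda,\qquad\ell=\log\frac{e\mu}\theta.$$
Here $\theta$ plays the role of the lasso parameter. For fixed $\theta$, one makes $\varepsilon$ small by increasing $\lambda$ and $M$ together.

\begin{theorem}\label{oracle}
There are absolute constants $C_0\ge1$ and $C$ with the following property. In the model (\ref{model}), let $\cA$ be a restricted isometry of order $2000s$ with $\delta\le1/10$. Assume (\ref{step}) and
$$\theta\ge C_0\sigma\sqrt{\log(ep/s)},\qquad\varepsilon\le1/2.$$
For $0<a\le\lambda$, let $s_a$ be the number of nonzero entries of $\cX_\star$ of modulus less than $2a$, and put
$$\Delta=C\Big[\sigma^2s\Big(\min\{1,\delta\ell\}^2+\frac sp\Big)+s\theta^2\big(\varepsilon+e^{-a/(64\theta)}\big)+a\theta s_a\Big].$$
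Then the output of Algorithm 1 satisfies, for all $u>0$,
$$\E\|\cA*(\Xbar-\Xor)\|_\F^2\le\Delta,\qquad\mathbb P\big(\|\Xbar-\Xor\|_\F>u\sqrt\Delta\big)\le u^{-1}+p^{-6}.$$
\end{theorem}

The assumptions give $T=\lambda/\theta\ge(1+\tau)/\varepsilon$. Hence $J\ge1$ and $2^{-J}=\tau/T\le\varepsilon$. The proof needs two lemmas, both under the assumptions of the theorem. The first shows that few entries come near the shrinkage threshold during any one block, and that the noiseless residual is small.

\begin{lemma}\label{path}
Let $x^\circ$ be supported in $\Omega$ with $\|x^\circ\|\le2\mu\sqrt s$. For its noiseless path, define
$$\Omega_l=\Omega\cup\Big\{j:\max_{k\in I_l}|(\bA^\top\ty^k)_j|>\lambda/2\Big\}.$$
Then $|\Omega_l|\le721s$ and $|\Omega_l\setminus\Omega|\le C\delta^2\ell^2s$. Moreover, with $m_a=\sum_{j:|x^\circ_j|<a}|x^\circ_j|$,
\begin{equation}\label{bias}
\|r^{M/2}\|^2\le16\theta m_a+288s\theta^2e^{-a/(64\theta)}.
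\end{equation}
\end{lemma}

\begin{proof}
We have $(1+\tau)\|x^\circ\|\le\lambda\sqrt s$. By Lemma \ref{nsp}, for every $h$,
$$f(x^\circ+h)-f(x^\circ)\ge-2\lambda\sqrt s\|h_\Omega\|+\lambda\|h_{\Omega^c}\|_1\ge-3\lambda\sqrt s\|\bA h\|.$$
So $h=0$ minimizes $f(x^\circ+h)+3\lambda\sqrt s\|\bA h\|$. The sum rule gives $v$ with $\bA^\top v\in\partial f(x^\circ)$ and $\|v\|\le3\lambda\sqrt s$. By (\ref{gd}), $\|\ty^k\|\le6\lambda\sqrt s$ for all $k$. Also,
\begin{equation}\label{length}
\eta\sum_{k\in I_l}\|r^k\|\le\min\{6\lambda\sqrt s,\ 3t_l\mu\sqrt s\}.
\end{equation}
The second bound follows from $\|r^k\|\le\|r^0\|=\|\bA x^\circ\|$. The first follows from (\ref{gd}) if $l\ge1$, and from the second if $l=0$.

Suppose that $\Omega_l\setminus\Omega$ contains a set $F$ of size $720s$. We have $\|(\bA^\top y)_F\|\le\sqrt{1+\delta}\|y\|$ for all $y$. Bound each entry of $\bA^\top\ty^k$ by its modulus at the start of the block plus the moduli of its increments. Then (\ref{length}) gives
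$$\frac\lambda2\sqrt{720s}\le\sqrt{1+\delta}\cdot12\lambda\sqrt s,$$
which is false. Hence $|\Omega_l|\le721s$. For $k\in I_l$, the vector $x^\circ-\tx^k$ is supported in $\Omega_l$, so
\begin{equation}\label{resid}
\|x^\circ-\tx^k\|^2\le\tfrac43\|r^k\|^2\qquad(k<M).
\end{equation}

Now let $F=\Omega_l\setminus\Omega$ and $g^k=(\bA^\top\bA-\bI)(x^\circ-\tx^k)$. The restricted isometry property and (\ref{resid}) give $\|g^k_F\|\le2\delta\|r^k\|$. For $j\in F$, the numbers $\gamma_k=(\bA^\top\ty^k)_j$ satisfy
$$\gamma_{k+1}=\gamma_k-\eta S_\lambda(\gamma_k)+\eta g^k_j.$$
Since $\eta\le1$ by (\ref{step}), it follows that $|\gamma_{k+1}|\le|\gamma_k|+\eta|g_j^k|$. By (\ref{length}) and $t_l=2^{l-J}\lambda/\theta$,
$$\frac\lambda2\sqrt{|F|}\le\eta\sum_{k<M}\|g^k_F\|\le2\delta\lambda\sqrt s\sum_{i\ge0}\min\{6,\ 3\cdot2^{-i}\mu/\theta\}\le C\delta\ell\lambda\sqrt s.$$
This is the second claim.

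For (\ref{bias}), we bound the Bregman distance through the sign errors, in the manner of \cite{osher2016}. Write $\bA^\top\ty^k=\tx^k+\lambda q$ with $q\in\partial\|\tx^k\|_1$. Then
$$D_k(x^\circ)=\tfrac12\|x^\circ-\tx^k\|^2+\lambda\sum_j(|x_j^\circ|-q_jx_j^\circ).$$
The $j$th summand vanishes if $x^\circ_j\tx^k_j>0$. Otherwise it is at most $2|x_j^\circ|$, and $|x^\circ_j|\le|x_j^\circ-\tx_j^k|$. Thus
$$D_k(x^\circ)\le2\lambda m_a+\Big(\frac12+\frac{2\lambda}a\Big)\|x^\circ-\tx^k\|^2\le2\lambda m_a+\frac{4\lambda}a\|r^k\|^2.$$
Combining this with (\ref{descent}) yields
$$D_{k+1}(x^\circ)-2\lambda m_a\le\Big(1-\frac{\eta a}{8\lambda}\Big)\big(D_k(x^\circ)-2\lambda m_a\big).$$
We iterate from $M/8$ to $M/4$, starting from $D_{M/8}(x^\circ)\le36\lambda^2s/T$, which holds by (\ref{gd}). Since (\ref{descent}) also gives $\|r^{M/2}\|^2\le8D_{M/4}(x^\circ)/T$, we obtain (\ref{bias}).
\end{proof}

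The second lemma shows that, up to a small error, $\Psi_l$ depends only on the entries in $\Omega_l$. This set is independent of the Gaussian vector in the lemma, which is why no logarithm appears.

\begin{lemma}\label{complexity}
Let $x^\circ$ be as in Lemma \ref{path}, and let $v$ be a centered Gaussian vector in $V$ with covariance at most $(800\sigma)^2\bI$. If $C_0$ is large enough, then
$$\E\Psi_l(v)\le2\E\|(\bA^\top v)_{\Omega_l}\|^2+C\sigma^2s^2/p.$$
\end{lemma}

\begin{proof}
For $k\in I_l$ and $j\notin\Omega_l$, we have $\tx^k_j=0$ and $|(\bA^\top\ty^k)_j|\le\lambda/2$. Hence
\begin{equation}\label{margin}
D_k(x)\ge\frac\lambda2\|x_{\Omega_l^c}\|_1\qquad(k\in I_l).
\end{equation}
Let $g=\bA^\top v$. Since $\lambda/t_l\ge\theta$,
$$\Psi_l(v)\le\sup_h\Big\{\la g,h\ra-\frac12\|\bA h\|^2-\frac\theta2\|h_{\Omega_l^c}\|_1\Big\}.$$
Let $g'$ equal $g$ on $\Omega_l$ and $S_{\theta/4}(g)$ elsewhere. Let $G$ be the event that $\|g_F\|\le\theta\sqrt s/8$ for all $|F|\le800s$. On $G$, fewer than $s$ entries of $g$ exceed $\theta/4$ in modulus. So $g'$ has at most $800s$ nonzero entries and $\|g'\|\le\theta\sqrt s/8$. By Lemma \ref{nsp},
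$$\la g,h\ra\le\|g'\|\|h\|+\frac\theta4\|h_{\Omega_l^c}\|_1\le2\|g'\|\|\bA h\|+\frac\theta2\|h_{\Omega_l^c}\|_1.$$
Thus $\Psi_l(v)\le2\|g'\|^2$ on $G$. Each $g_j$ has variance at most $C\sigma^2$, so for large $C_0$,
$$\E\|S_{\theta/4}(g)\|^2\le Cp\sigma^2e^{-c\theta^2/\sigma^2}\le C\sigma^2s^2/p.$$
For each $F$ with $|F|\le800s$, the norm $\|g_F\|$ is a $2$-Lipschitz function of $v$ with mean at most $C\sigma\sqrt s$. There are at most $(ep/s)^{800s}$ such sets. By (P1), for large $C_0$,
$$\mathbb P(G^c)\le(ep/s)^{800s}e^{-cs\theta^2/\sigma^2}\le(ep/s)^{-6s}\le p^{-6}.$$
Finally, $\E[\Psi_l(v)\mathbf 1_{G^c}]\le(\E\|v\|^4)^{1/2}p^{-3}\le C\sigma^2/p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
Let $x^\circ$ be the unfolding of $\Xor$, and let $\xi=\bP b-\bA x^\circ$. The vector $\xi$ is the projection of the noise onto the orthogonal complement in $V$ of the columns of $\bA$ indexed by $\Omega$. It is therefore centered Gaussian with covariance at most $\sigma^2\bI$, it is independent of $x^\circ$, and $(\bA^\top\xi)_\Omega=0$. We condition on $x^\circ$ and apply Theorem \ref{main}.

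Suppose first that $\|x^\circ-x_\star\|\le\mu\sqrt s$, so that Lemmas \ref{path} and \ref{complexity} apply. Using (\ref{Q}) and Lemma \ref{sampling} for each column of $\bA$ indexed by $\Omega_l$, we get
\begin{align*}
\E\|(\bA^\top(\bI-\bQ_i)\xi)_{\Omega_l}\|^2&\le C\sigma^2\big(|\Omega_l\setminus\Omega|+s\rho_{\rm c}^i\big),\\
\E\|(\bA^\top\bR_l\xi)_{\Omega_l}\|^2&\le C\sigma^2s2^{-l}.
\end{align*}
Conditionally on the indices, apply Lemma \ref{complexity} to $400(\bI-\bQ_i)\xi$, and to $400\bR_l\xi$ when $\|\bR_l\|_2\le1$. On the remaining event, (\ref{badR}) still holds. Since $k_l^{-1}\sum_i\rho_{\rm c}^i\le2^{-l}$,
$$\Gamma_l\le C\sigma^2s\big(\min\{1,\delta\ell\}^2+2^{-l}+s/p\big).$$
We have $\sum_l3^{l-J}2^{-l}\le3\cdot2^{-J}\le3\varepsilon$. Also $f(x^\circ)\le3\lambda\mu s$ and $\|\bA x^\circ\|\le3\mu\sqrt s$, so the remainder in Theorem \ref{main} is at most $C\varepsilon s\theta^2$. Put $h=\bar x-\tx$. By Theorem \ref{main} and (\ref{margin}),
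$$\E\|\bA h\|^2+\theta\,\E\|h_{\Omega_J^c}\|_1\le\Delta_1:=C\Big[\sigma^2s\Big(\min\{1,\delta\ell\}^2+\frac sp\Big)+\varepsilon s\theta^2\Big].$$
Since $\Delta_1\le Cs\theta^2$, Lemma \ref{nsp} gives $\E\|h\|\le C\sqrt{\Delta_1}$. By (\ref{resid}), both $\|\bA(\tx-x^\circ)\|$ and $\|\tx-x^\circ\|$ are at most $2\|r^{M/2}\|$.

We now average (\ref{bias}) over $x^\circ$. The vector $x^\circ-x_\star$ is centered Gaussian, supported in $\Omega$, with covariance at most $2\sigma^2\bI$. Since $\sigma\le\theta$,
$$\theta\,\E m_a\le a\theta s_a+2a\theta s\,e^{-a^2/(4\theta^2)}\le a\theta s_a+Cs\theta^2e^{-a/(64\theta)}.$$
So, restricted to the event $\|x^\circ-x_\star\|\le\mu\sqrt s$, the expectations of $\|\bA(\bar x-x^\circ)\|^2$ and $\|\bar x-x^\circ\|$ are at most $\Delta/2$ and $\sqrt\Delta$. By (P1) and $\mu\ge\theta$, the complementary event has probability at most $p^{-6}$ for large $C_0$. Markov's inequality gives the second assertion.

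On the complementary event, use Theorem \ref{main} with the trivial bounds $\Gamma_l\le C\sigma^2p$ and $\|r^{M/2}\|\le\|\bA x^\circ\|$. Since $T\ge1+\tau$, the conditional expectation of $\|\bA(\bar x-x^\circ)\|^2$ is at most
$$C(\sigma^2p+s\theta^2+\|x^\circ\|^2)\le C(\sigma^2p+\|x^\circ-x_\star\|^2).$$
By the Cauchy--Schwarz inequality, this event contributes at most $C\sigma^2p\cdot p^{-3}\le\Delta/2$. This proves the first assertion.
\end{proof}

The stopping rule in the next result depends on the signal only through $s$. The parameter $\lambda$ requires an upper bound on $\|\cX_\star\|_\infty$.

\begin{corollary}\label{rates}
Let $L=\log(ep/s)$, and let $M$ be the largest power of two with $\theta\ge C_0\sigma\sqrt L$. Suppose that the assumptions of Theorem \ref{oracle} hold, and let $x_{\min}$ be the smallest modulus of a nonzero entry of $\cX_\star$.
\begin{itemize}
\item[(i)] The risk of $\Xbar$ is at most $C\sigma^2sL$.
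\item[(ii)] If $\varepsilon\le1/L$ and $x_{\min}\ge128\theta\log L$, then the risk is at most $C\sigma^2s$. Along any sequence of such problems with $p/s\to\infty$, the set of entries of $\Xbar$ of modulus greater than $\theta$ differs from $\Omega$ in $o(s)$ positions, in probability.
\item[(iii)] Along any sequence of problems with $p/s\to\infty$, $\delta\ell\to0$, $\varepsilon L\to0$, and $x_{\min}\ge256\theta\log L$,
$$\E\|\cA*(\Xbar-\Xor)\|_\F^2=o(\sigma^2s),\qquad\E\|\cA*(\Xbar-\cX_\star)\|_\F^2=(1+o(1))\sigma^2s.$$
\end{itemize}
\end{corollary}
\begin{proof}
The risk of $\Xor$ is $\sigma^2s$, and $\theta^2\le4C_0^2\sigma^2L$. In Theorem \ref{oracle}, let $a\to0$ for (i), take $a=64\theta\log L$ for (ii), and take $a=128\theta\log L$ for (iii). (If $L=1$, then (ii) follows from (i).) In each case $s_a=0$, and Minkowski's inequality gives the risk bounds. For the selection statement, eventually $x_{\min}\ge2\theta$. Each misclassified entry then contributes at least $\theta^2$ to $\|\Xbar-\cX_\star\|_\F^2$, which is $O(\sigma^2s)$ in probability.
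\end{proof}

\begin{remark}
The rate in (i) is the minimax rate for sparse signals \cite{raskutti2011}. For $N_3=1$, a matrix with independent $N(0,1/N_1)$ entries is a restricted isometry of order $2000s$ with high probability once $N_1\ge C\delta^{-2}sL$ \cite[Chapter 9]{foucart2013}. So (ii) needs only order $s\log(ep/s)$ measurements. If $\lambda_{\rm r}$, $\lambda_{\rm c}$, and $\|\bA\|_2/\sigma_{\min}(\bA)$ are bounded, then (\ref{step}) allows stepsizes of order one. With these stepsizes, $\tau=O(\log(2p))$ and $M=O(N_2\log(2p)\,\mu/(\varepsilon\theta))$.
\end{remark}

\section{Comparison with the lasso and the elastic net}

In this section, $K=1$. By a {\it convex penalty} we mean a proper closed convex function $R$ for which
$$\cX_R\in\argmin_\cX\Big\{\frac12\|\cB-\cA*\cX\|_\F^2+R(\cX)\Big\}$$
exists for every $\cB$. The lasso and the elastic net are examples. The bias of such estimators is well known \cite{fan2001}, and lower bounds for general convex penalties appear in \cite{bellec2018,celentano2022}. We prove a version that applies to the sensing tensors and signals of Corollary \ref{rates} and that allows for tuning.

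\begin{theorem}\label{lower}
In the model (\ref{model}), let $\cA$ be a restricted isometry of order $2s$ with $\delta\le1/10$, and let $p/s$ exceed a sufficiently large absolute constant. Let $a\ge\sigma\sqrt{\log(p/s)}$. Let $R_1,\ldots,R_m$ be convex penalties, which may depend on $\cA,s,a,\sigma$, with $m\le(p/s)^{s/200}$. Then at least half of the tensors $\cX_\star$ with exactly $s$ nonzero entries, each equal to $\pm a$, satisfy
$$\E\min_{i\le m}\|\cA*(\cX_{R_i}-\cX_\star)\|_\F^2\ge\frac{\sigma^2s\log(p/s)}{400}.$$
\end{theorem}

\begin{proof}
Let $\phi_i(b)=\bA x_{R_i}$. The optimality condition $\bA^\top(b-\phi_i(b))\in\partial R_i(x_{R_i})$ and the monotonicity of $\partial R_i$ give $\|\phi_i(b)-\phi_i(b')\|^2\le\la b-b',\phi_i(b)-\phi_i(b')\ra$. So $\phi_i$ is well defined and $1$-Lipschitz.

Put $u=\log(p/s)$ and $\kappa=\sigma\sqrt u$. Let $\Sigma$ be the set of vectors in $\{0,\pm1\}^p$ with exactly $s$ nonzero entries. For $w\in\Sigma$ and $g\sim N(0,\sigma^2\bI)$, let
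$$F_{i,w}(g)=\|\phi_i(a\bA w+g)-a\bA w\|,\qquad\Sigma_i=\{w\in\Sigma:\E F_{i,w}(g)^2<\kappa^2s/36\}.$$
We claim that $|\Sigma_i|<|\Sigma|/(2m)$. Suppose not, and let $w,w'$ be uniform on $\Sigma_i$, independent of each other and of $g$. By (P4), for large $p/s$,
$$\E e^{u\la w,w'\ra}\le4m^22^s\le e^{us/50}.$$
Jensen's inequality gives $\E\la w,w'\ra\le s/50$. Hence
\begin{equation}\label{far}
\big(\E\|\bA(w-w')\|^2\big)^{1/2}\ge\big(0.9\cdot1.96\,s\big)^{1/2}\ge1.32\sqrt s.
\end{equation}
The likelihood ratio of $g+\kappa\bA w'$ with respect to $g$ has second moment $\E e^{u\la\bA w,\bA w'\ra}$, and $\la\bA w,\bA w'\ra\le\la w,w'\ra+\delta s$. The relative entropy is at most the logarithm of this second moment, and so at most $0.12\,us$. By (P3) and the Lipschitz property,
\begin{equation}\label{near}
\big(\E F_{i,w}(g+\kappa\bA w')^2\big)^{1/2}\le\Big(\frac16+\sqrt{0.24}\Big)\kappa\sqrt s<0.66\,\kappa\sqrt s.
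\end{equation}
The two inputs $a\bA w+\kappa\bA w'+g$ and $a\bA w'+\kappa\bA w+g$ differ by $(a-\kappa)\bA(w-w')$, while the two targets differ by $a\bA(w-w')$. Since $\phi_i$ is $1$-Lipschitz and $a\ge\kappa$,
$$\kappa\|\bA(w-w')\|\le F_{i,w}(g+\kappa\bA w')+F_{i,w'}(g+\kappa\bA w).$$
Taking $L^2$ norms contradicts (\ref{far}) and (\ref{near}). This proves the claim.

At least half of $\Sigma$ therefore lies outside every $\Sigma_i$. For such $w$, (P1) shows that each $F_{i,w}(g)$ has variance at most $\sigma^2$ and that
$$\E\min_iF_{i,w}(g)\ge\min_i\E F_{i,w}(g)-\sigma\sqrt{2\log m}\ge\frac{\kappa\sqrt s}6-\sigma-\frac{\kappa\sqrt s}{10}\ge\frac{\kappa\sqrt s}{20}$$
for large $p/s$. Jensen's inequality finishes the proof.
\end{proof}

\begin{remark}
Take $a\ge128\theta\log L$. Under the assumptions of Corollary \ref{rates}(ii), Algorithm 1 has risk $O(\sigma^2s)$ on every signal in Theorem \ref{lower}. Now tune the lasso or the elastic net over a grid of at most $(p/s)^{s/200}$ parameter values, by cross-validation or by any other rule. On at least half of these signals, its risk is larger by a factor of order at least $\log(p/s)$. The theorem does not cover procedures that refit or otherwise modify $\cX_R$.
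\end{remark}

\section{Concluding remarks}
We have bounded the risk of the early-stopped, tail-averaged RREK algorithm for every sensing tensor and every strongly convex objective, under the stepsize condition (\ref{step}). For strong sparse signals, a restricted isometry, and a large shrinkage parameter, the algorithm attains the oracle rate, which convex penalized least squares cannot do uniformly over those signals. Several questions remain. Our selection result allows $o(s)$ errors and does not give exact support recovery. Our condition on $x_{\min}$ has a factor $\log\log(ep/s)$ that the nonconvex method of \cite{ndaoud2020} does not need. We also do not know whether the results hold for the last iterate, or for the whole range $0<\alpha_{\rm r}<2/\lambda_{\rm r}$ of \cite{du2021}.

\end{document}
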